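# On the identification of individual level pleiotropy from many small genetic effects: an all-or-none law without cross world assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The known conditions for detecting that a gene affects two traits in the same individual require effects far larger than those of typical variants. We show that randomization of many loci can reveal individual level pleiotropy when every locus has an arbitrarily small effect. For any number of traits, one index computed from regression coefficients and the phenotypic covariance gives an empirical condition that needs only randomization. When the observed distributions follow the additive Gaussian model, this index determines a sharp threshold as the effects become small. Below it, the data are compatible with almost nobody being pleiotropic. Above it, all but an exponentially small proportion of individuals must be. The law holds for every degree of pleiotropy and allows arbitrary interactions within individuals. We also obtain sharp thresholds for binary traits, and for distinguishing biologic from linearly mediated pleiotropy.

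**Keywords** — counterfactuals, genetic correlation, infinitesimal model, partial identification, pleiotropy, randomization.

## 1 Introduction

### 1.1 Individual Level Pleiotropic Effects

Pleiotropy is usually established by showing that a variant shifts the population distributions of several traits (Solovieff et al., 2013; Biswas et al., 2026). Such evidence leaves open whether the variant acts on one trait in some people and on another trait in others. Zaidi and VanderWeele (2019) therefore defined pleiotropy at the individual level. For a randomized binary exposure $X$ and binary traits $Y$ and $Z$, they proved that

$$P(Y=1,Z=1\mid X=1)+P(Y=0,Z=0\mid X=0)>1 \tag{1}$$

implies that the exposure causes both traits in some individual.

Two difficulties remain. First, (1) requires the effect on $P(Y=1,Z=1)$ to exceed $P(Y\ne Z\mid X=0)$, which a variant of small effect will seldom achieve. No better analysis of the same two arms can certify much, because two nearly equal distributions are compatible with nearly everyone being unaffected. Second, as those authors point out, (1) cannot separate biologic pleiotropy, in which a gene has separate pathways to the traits, from mediated pleiotropy, in which one trait causes the other.

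Our first contribution is to show that many weak loci can jointly provide evidence that none provides alone. Consider two standardized traits with additive heritabilities $h_1^2,h_2^2$ and correlation $r$. Let $g$ be the sum over loci of the absolute product of the two regression coefficients. Under randomization alone,

$$|r|+g>\sqrt{(1-h_1^2)(1-h_2^2)} \tag{2}$$

implies individual level pleiotropy.

Our second and main contribution is that (2), and its analogue for any number of traits, is an exact boundary. In the additive Gaussian model with vanishing effects, the sharp lower bound on the proportion of pleiotropic individuals tends to zero on one side and to one on the other. Finally, we derive boundaries of the same kind for biologic pleiotropy and for binary traits.

## 2 Quantification of individual level pleiotropy

### 2.1 Notation and assumptions

Individuals $\omega$ form a probability space. A genotype is a vector $x\in\{-1,1\}^L$, whose coordinates we call loci. A locus may represent one parental transmission, or one site in a cross of inbred lines. Let $V_x(\omega)\in\mathbf R^p$ be the traits that $\omega$ would have with genotype $x$.

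We say that $X$ is *randomized* if it is uniform on $\{-1,1\}^L$ and independent of $\omega$. We observe $X$ and $V=V_X(\omega)$. Assume that $V$ has mean $\mu$ and a finite, positive definite covariance matrix $\Sigma$. We write $\preceq$ for the semidefinite order and $|\cdot|$ for the Euclidean norm.

The effect of locus $i$ in the genetic background $x$ is

$$\Delta_i(x,\omega)=\tfrac12\{V_{x:\,x_i=1}(\omega)-V_{x:\,x_i=-1}(\omega)\}.$$

Its average over backgrounds is $b_i(\omega)=E(X_iV\mid\omega)$. The population average $\beta_i=E(X_iV)$ is an observable regression coefficient. Put

$$G=\sum_i\beta_i\beta_i^\top,\qquad \Sigma_E=\Sigma-G.$$

**Definition.** Locus $i$ *affects* trait $j$ in $\omega$ if $\Delta_{ij}(x,\omega)\neq0$ for some $x$. The *degree* of $\omega$ is the largest number of traits that a single locus affects in $\omega$. An individual of degree at least two is *pleiotropic*.

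For one locus and two binary traits, this is the definition of Zaidi and VanderWeele. With several loci, it says that the individual's own causal graph has paths from one locus to two traits. If loci interact, the two effects may appear in different backgrounds.

It is convenient to treat a wider class of hypotheses. Let $\mathcal C\subseteq\mathbf R^p$ be a closed cone, not necessarily convex, that contains the coordinate axes. Let $K_i(\omega)$ be the convex cone generated by the vectors $\Delta_i(x,\omega)$ as $x$ varies. Locus $i$ *conforms* in $\omega$ if $K_i(\omega)\subseteq\mathcal C$. An individual conforms if every locus does.

The main example is the cone $\mathcal C_k$ of vectors with at most $k$ nonzero coordinates. Conforming to $\mathcal C_k$ is equivalent to having degree at most $k$. For two traits, the cone $\{b:b_1b_2\ge0\}$ expresses the absence of antagonistic effects.

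Call random vectors $B_1,\dots,B_L$ *admissible* if they take values in $\mathcal C$, have finite second moments, and satisfy $E B_i=\beta_i$. One example is the *axis choice*, in which $B_i=p\beta_{ij}e_j$ with probability $1/p$ for each $j$. Define

$$\Lambda(\mathcal C)=\inf\Big\{\lambda:\ \sum_iE(B_iB_i^\top)\preceq\lambda\Sigma\ \text{ for some admissible }B_1,\dots,B_L\Big\}, \tag{3}$$

and write $\Lambda_k=\Lambda(\mathcal C_k)$. This index depends only on the $\beta_i$ and $\Sigma$. An effect that is absent in some individuals must be larger in the others, and $\Lambda$ compares the variance this requires with the variance observed. Conditioning on the support of $B_i$ expresses $\Lambda_k$ as a semidefinite program. The Appendix contains all proofs.

### 2.2 Identification of pleiotropy under randomization

For a positive definite matrix $M$, put $\psi_M(y)=\sup_{b\in\mathcal C}(2y\cdot b-b^\top Mb)$. Given vectors $y_1,\dots,y_L$, define the observable variable

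$$T=2\sum_iX_i\,y_i\cdot(V-\mu)-(V-\mu)^\top M(V-\mu)-\sum_i\psi_M(y_i).$$

**Theorem 1.** *Let $X$ be randomized. If $ET>0$, then the proportion of individuals with $b_i(\omega)\notin\mathcal C$ for some $i$ is at least*

$$\frac{(ET)^2}{E\{\max(T,0)^2\}}>0.$$

*None of these individuals conforms. A choice of $M,y_1,\dots,y_L$ with $ET>0$ exists if and only if $\Lambda(\mathcal C)>1$.*

**Proposition 2.** *Let $\bar G$ have entries $\bar G_{jl}=\sum_i|\beta_{ij}\beta_{il}|$.*

1. *$\Lambda_1$ is the least $\lambda$ for which some diagonal matrix $D$ satisfies $\bar G\preceq D\preceq\lambda\Sigma$.*
2. *For two traits with unit variances and correlation $r$, put $h_j^2=G_{jj}$ and $g=\bar G_{12}$. Then $\Lambda_1>1$ is equivalent to (2).*
3. *Suppose that $p\ge2$ traits have unit variances and common correlation $r$, and that $\beta_i=a_i(1,\dots,1)^\top$ with $\sum_i a_i^2=h^2$. For $1\le k\le p$, we have $\Lambda_k>1$ if and only if*

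$$k<\frac{p^2h^2}{ph^2+(p-1)(1-r)}.$$

Since $g\ge|G_{12}|$, condition (2) remains sufficient when $g$ is replaced by the absolute genetic covariance. It can then be checked from standard summaries of the randomized design.

Several earlier results are related. Kwon and Roth (2024) give sharp bounds on the proportion of individuals with direct effects of one binary treatment. Lei et al. (2026) use potential outcomes indexed by genotype to bound the counterfactual heritability of a single trait. Han et al. (2016) use many loci to distinguish pleiotropy shared by a group of cases from a hidden subgroup among them. Their test addresses a specified form of heterogeneity, whereas we allow all response types.

The closest mathematical relative of Theorem 1 is the semidefinite test of Kela et al. (2020), which concerns one fixed graph from independent latent causes to observed variables. Here the causes are observed, and each individual may have a different unknown graph. Like their test, Theorem 1 uses only second moments. We next ask how much more the full distribution can reveal.

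## 3 Identification of pleiotropy with additive observed distributions

### 3.1 An all-or-none law

The standard description of polygenic traits is that, for every genotype $x$,

$$V\mid X=x\ \sim\ N\Big(\mu+\sum_ix_i\beta_i,\ \Sigma_E\Big). \tag{4}$$

This restricts only the distribution of each $V_x$ separately. The individual responses $x\mapsto V_x(\omega)$ may be nonlinear and may vary arbitrarily between individuals. Call a population *compatible* if it reproduces (4) exactly at every genotype.

Fix $\gamma\in(0,1)$ and suppose that

$$\gamma I\preceq\Sigma_E,\qquad \Sigma\preceq\gamma^{-1}I,\qquad \max_i|\beta_i|\le\varepsilon. \tag{5}$$

The infinitesimal limit of quantitative genetics is $\varepsilon\to0$ (Barton et al., 2017). Let $u(\omega)$ be the sum of $|\beta_i|^2$ over the loci that do not conform in $\omega$.

**Theorem 3.** *Let $X$ be randomized, and assume (4) and (5).*

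*(a) For each $\eta>0$ there is $\varepsilon_0=\varepsilon_0(p,\gamma,\eta)>0$ with the following property. If $\Lambda(\mathcal C)\le1-\gamma$ and $\varepsilon\le\varepsilon_0$, then in some compatible population a proportion at least $1-\eta$ of individuals conform and have responses that are additive in $x$.*

*(b) There is $c=c(p,\gamma)>0$ such that, if $\Lambda(\mathcal C)\ge1+\gamma$, then every compatible population satisfies*

$$P\{u(\omega)\le c\}\le\exp(-c/\varepsilon^2).$$

*In particular, outside a subpopulation of this size, every individual has at least $c/\varepsilon^2$ nonconforming loci.*

The constants depend on neither $L$ nor $\mathcal C$. By the *sharp lower bound* on a proportion we mean its infimum over compatible populations.

**Corollary 4.** *Consider a sequence of distributions satisfying (4) and (5), with $p,\gamma$ fixed and $\varepsilon\to0$. The sharp lower bound on the proportion of individuals of degree greater than $k$ tends to $0$ if $\limsup\Lambda_k<1$. It tends to $1$ if $\liminf\Lambda_k>1$.*

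Part (a) shows that no other empirical condition, even one using all $2^L$ conditional distributions, can improve the threshold. Part (b) turns the existence statement of Theorem 1 into a statement about almost everybody. By comparison, two genotypes that differ at one locus have trait distributions within total variation distance $O(\varepsilon)$. That pair alone can certify an effect in a proportion at most $O(\varepsilon)$.

Part (b) does not follow by applying Theorem 1 to the conforming individuals, because they need not have the population's slopes or covariance. Its proof instead assigns genotypes in an artificial way that depends on the individual's response type. Conformity then forces a correlation that (4) permits only in an exponentially small subpopulation. This argument was suggested by the optimality of linear rules in Gaussian team decision problems (Radner, 1962; Krainak et al., 1982), although it uses no result from that theory.

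### 3.2 The role of the assumptions

Theorem 3 depends only on the distributions of the $V_x$. Any assignment that is independent of $\omega$ and gives every genotype positive probability identifies them. Linkage and unequal allele frequencies therefore leave the theorem unchanged, provided that $\Sigma$ is computed as $\Sigma_E+G$ from the coefficients in (4).

Part (b) uses normality only through an upper bound on the moment generating function of the residual. It remains true for residuals that are sub-Gaussian with matrix $\Sigma_E$. It does use the model at extreme genotypes, where (4) will usually be an extrapolation from the available sample. Theorem 1 requires no such extrapolation.

## 4 Biologic and Mediated Pleiotropy

For continuous traits, some restriction on mediation is unavoidable. To see this, draw the vectors $V_x$ in (4) independently across genotypes. The first trait then takes $2^L$ distinct values in almost every individual, so every other trait can be written as a function of it. Gunsilius (2021) proves a much more general non-testability result of this kind for instrumental variables.

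We therefore let the traits act linearly on one another:

$$V_x(\omega)=\Theta(\omega)V_x(\omega)+U_x(\omega).$$

The direct inputs $U_x(\omega)$ are unrestricted. We require only that $I-\Theta(\omega)$ belong to a compact set $\mathcal A$ of invertible matrices. For example, $\mathcal A$ may contain all acyclic networks with coefficients below a given bound. Both the causal order and the coefficients may be unknown and may differ between individuals.

**Definition.** Individual $\omega$ is *explained by mediation* if, for some $A\in\mathcal A$, each locus affects at most one coordinate of $AV_x(\omega)$.

Any other individual displays biologic pleiotropy: whichever network is correct, some locus enters the equations of two traits directly. Let $\Lambda^{\rm med}$ be the infimum over $A\in\mathcal A$ of the index $\Lambda_1$ computed for the traits $AV$.

**Theorem 5.** *Let $X$ be randomized, and assume (4) and (5), with $p,\gamma,\mathcal A$ fixed.*

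*(a) If $\Lambda^{\rm med}\le1-\gamma$, there are compatible populations in which the proportion explained by mediation tends to one as $\varepsilon\to0$.*

*(b) If $\Lambda^{\rm med}\ge1+\gamma$, that proportion is at most $C\exp(-c/\varepsilon^2)$ in every compatible population. The positive constants depend only on $p,\gamma,\mathcal A$.*

**Example.** Let $I\in\mathcal A$ and $\Sigma_E=(1-h^2)I$, and draw the $\beta_i$ independently from $N(0,h^2I/L)$. As $L\to\infty$,

$$\Lambda^{\rm med}\longrightarrow h^2\{1+2(p-1)/\pi\}$$

in probability. With ten traits, a heritability of $0.15$ is enough to force biologic pleiotropy in almost every individual. This occurs although all genetic correlations tend to zero.

## 5 Numerical Illustration

Table 1 applies Proposition 2 and Corollary 4 to three hypothetical architectures satisfying (4). The conclusions refer to the limit of small effects.

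**Table 1.** Three architectures for standardized traits.

| $p$ | $h^2$ | $r$ | Locus effects | Index | Conclusion |
|---|---|---|---|---|---|
| 2 | 0.25 | 0.25 | Equal on both traits | $\Lambda_1=2/3$ | Almost nobody need be pleiotropic |
| 2 | 0.40 | 0.40 | Equal on both traits | $\Lambda_1=4/3$ | Almost everybody is pleiotropic |
| 20 | 0.30 | 0.50 | Equal on all traits | $\Lambda_7=1.17,\ \Lambda_8=0.95$ | Almost everybody has degree at least 8, and almost nobody need exceed 8 |

The genetic correlation equals one in every row. Thus even perfect genetic correlation does not settle whether individuals are pleiotropic.

## 6 Generalizations and Extensions

### 6.1 Binary Traits

Let $Y_x(\omega)\in\{0,1\}^p$ record disease status. Under the liability threshold model, the distribution of $Y$ given $X=x$ is that of $(1\{V_j>0\})_{j\le p}$, with $V$ distributed as in (4). We assume only this equality of distributions. Individuals need not possess counterfactual liabilities.

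**Theorem 6.** *Let $X$ be randomized and let $Y$ follow the liability threshold model. Assume (5), $G\succeq\gamma I$ and $|\mu|\le1/\gamma$. Compute $\Lambda_1$ on the liability scale, and define pleiotropy using $Y_x(\omega)$.*

*(a) If $\Lambda_1\le1-\gamma$, the sharp lower bound on the proportion of pleiotropic individuals tends to zero as $\varepsilon\to0$.*

*(b) If $\Lambda_1\ge1+\gamma$, that proportion is at least $1-C\exp(-c/\varepsilon^2)$. The positive constants depend only on $p,\gamma$.*

When $G$ is nonsingular, dichotomizing the traits therefore leaves the threshold unchanged. For two diseases, (2) on the liability scale is the polygenic counterpart of (1).

## 7 Conclusion

Individual level pleiotropy can be established without large effects, monotonicity or cross world independence. Under the additive Gaussian model with small effects, the index (3) separates two regimes. In one, pleiotropy of a given degree can be certified for almost nobody. In the other, it must be present in almost everybody, at loci that carry a fixed share of the genetic variance.

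We have not treated the critical case $\Lambda=1$, or sharp thresholds for binary traits with $k\ge2$. The results also do not identify which loci are pleiotropic in a given person. When loci interact, they do not assert that both effects appear in that person's realized genetic background.

## 8 Appendix

### 8.1 Proofs of Theorems

We use four standard facts; see Boucheron et al. (2013) for background.

- *Hoeffding's lemma.* If $|Z|\le a$, then $Ee^{Z-EZ}\le e^{a^2/2}$.
- *The entropy inequality.* We have $E_Qf\le \mathrm{KL}(Q\|P)+\log E_Pe^f$. In particular, $Q(\mathcal E)\log\{1/P(\mathcal E)\}\le\mathrm{KL}(Q\|P)+\log2$ for every event $\mathcal E$.
- *Divergence between signs.* Two laws on $\{-1,1\}$ with means $m,m'\in[-\alpha,\alpha]$ have divergence at most $(m-m')^2/\{2(1-\alpha^2)\}$.
- *Gaussian integration by parts.* If $(d,\theta)$ is centered Gaussian and the vector function $F$ is smooth with bounded first derivatives, then $E\{d\cdot F(\theta)\}=\sum_i\mathrm{Cov}(d,\theta_i)\cdot E\,\partial_iF(\theta)$.

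The constants $c,C$ may change from line to line.

For $M\succeq0$, let $f_M(\beta)$ be the infimum of $E(B^\top MB)$ over square integrable $\mathcal C$-valued $B$ with mean $\beta$. The axis choice gives $f_M(\beta)\le p\,\mathrm{tr}(M)|\beta|^2$.

**Lemma 7.** *We have*

$$\Lambda(\mathcal C)=\sup\Big\{\sum_if_M(\beta_i):\ M\succ0,\ \mathrm{tr}(M\Sigma)=1\Big\}.$$

*For each $M\succ0$ there are vectors $y_i$ satisfying*

$$\psi_M(y_i)=y_i\cdot\beta_i=f_M(\beta_i),\qquad |y_i|\le\sqrt p\,\mathrm{tr}(M)|\beta_i|.$$

*Proof.* Taking traces against $M$ in (3) shows that the supremum is at most $\Lambda$.

For the converse, let $0\le\lambda<\Lambda$. The matrices $\sum_iE(B_iB_i^\top)$ arising from admissible vectors form a convex set, because their laws can be mixed. This set is disjoint from $\{S:S\preceq\lambda\Sigma\}$. A separating hyperplane gives $M\succeq0$ with $\mathrm{tr}(M\Sigma)=1$ and $\sum_if_M(\beta_i)\ge\lambda$. Then

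$$M_\delta=\frac{M+\delta I}{1+\delta\,\mathrm{tr}\,\Sigma}\qquad\text{satisfies}\qquad \sum_if_{M_\delta}(\beta_i)\ge\frac{\lambda}{1+\delta\,\mathrm{tr}\,\Sigma}. \tag{6}$$

Letting $\delta\to0$ proves the formula.

The function $f_M$ is finite, convex and positively homogeneous of degree two. By the definitions, $\psi_M(y)=\sup_\beta\{2y\cdot\beta-f_M(\beta)\}$. Let $2y_i$ be a subgradient of $f_M$ at $\beta_i$. Then $\psi_M(y_i)=2y_i\cdot\beta_i-f_M(\beta_i)$, and homogeneity gives $y_i\cdot\beta_i=f_M(\beta_i)$. Since $\mathcal C$ contains the axes, $y_{ij}^2\le M_{jj}\psi_M(y_i)$. Summing over $j$ gives the bound on $|y_i|$. ∎

**Proof of Theorem 1.** Given $\omega$, the variables $X_i$ are orthonormal. Bessel's inequality gives

$$E(T\mid\omega)\le\sum_i\{2y_i\cdot b_i(\omega)-b_i(\omega)^\top Mb_i(\omega)-\psi_M(y_i)\}.$$

The right side is nonpositive when every $b_i(\omega)$ lies in $\mathcal C$. If $\Omega_s$ denotes the remaining individuals, then

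$$ET\le E\{\max(T,0)1_{\Omega_s}\}\le\big[P(\Omega_s)\,E\{\max(T,0)^2\}\big]^{1/2}.$$

The last expectation is finite because $T$ is bounded above. Since $b_i(\omega)\in K_i(\omega)$, no member of $\Omega_s$ conforms. Finally,

$$ET=\sum_i\{2y_i\cdot\beta_i-\psi_M(y_i)\}-\mathrm{tr}(M\Sigma).$$

Its maximum over the $y_i$ is $\sum_if_M(\beta_i)-\mathrm{tr}(M\Sigma)$. The last assertion follows from Lemma 7. ∎

**Proof of Proposition 2.** For vectors admissible for $\mathcal C_1$, the matrix $D=\sum_iE(B_iB_i^\top)$ is diagonal. For any $m\in\mathbf R^p$, Jensen's inequality gives

$$m^\top Dm=\sum_iE\Big(\sum_j|m_jB_{ij}|\Big)^2\ge\sum_i\Big(\sum_j|m_j\beta_{ij}|\Big)^2\ge m^\top\bar Gm.$$

Conversely, suppose $\bar G\preceq D\preceq\lambda\Sigma$ with $D$ diagonal. Given $M\succ0$, put $m_j=\sqrt{M_{jj}}$. For $\beta_i\ne0$, take $B_i=\beta_{ij}e_j/\pi_{ij}$ with probability $\pi_{ij}$ proportional to $m_j|\beta_{ij}|$. This shows that

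$$\sum_if_M(\beta_i)\le m^\top\bar Gm\le m^\top Dm=\mathrm{tr}(MD)\le\lambda\,\mathrm{tr}(M\Sigma).$$

Lemma 7 proves statement 1, and the least value is attained by compactness.

For statement 2, $\Lambda_1\le1$ holds exactly when there are $d_j\in[h_j^2,1]$ with

$$(d_1-h_1^2)(d_2-h_2^2)\ge g^2,\qquad(1-d_1)(1-d_2)\ge r^2.$$

By the Cauchy–Schwarz inequality, these conditions imply that (2) fails. If (2) fails, they hold for $d_j=h_j^2+(1-h_j^2)g/(g+|r|)$, with $0/0$ read as zero.

For statement 3, let $\mathbf 1=(1,\dots,1)^\top$. For $b\in\mathcal C_k$, the projection of $b$ onto $\mathbf 1^\perp$ has squared length at least $(1/k-1/p)(\mathbf 1\cdot b)^2$. Applying (3) along $\mathbf 1$, and taking its trace on $\mathbf 1^\perp$, gives

$$\Lambda_k\ge\max\Big\{\frac{ph^2}{1+(p-1)r},\ \frac{h^2p(p-k)}{k(p-1)(1-r)}\Big\}.$$

Equality is attained when $B_i$ is $pa_i/k$ times the indicator of a uniformly chosen set of $k$ traits. The first term is at most one because $G\preceq\Sigma$. The second exceeds one exactly under the stated condition. ∎

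**Proof of Theorem 3(b).** Constants depend only on $p,\gamma$, and we may take $\mu=0$. By (5), $\sum_i|\beta_i|^2\le C$. Lemma 7 and (6) provide $M$ and $y_i$ with $cI\preceq M\preceq CI$, $\mathrm{tr}(M\Sigma)=1$, $|y_i|\le C|\beta_i|$ and

$$H:=\sum_iy_i\cdot\beta_i=\sum_i\psi_M(y_i)\ge1+\gamma/2.$$

Let $\mathcal N=\{\omega:u(\omega)\le u_0\}$, where $u_0>0$ will be chosen below. Assume $P(\mathcal N)>0$, and put $\ell=-\log P(\mathcal N)$.

*Step 1: projection onto each individual's effects.* Let $v_i(\omega)$ maximize $2y_i\cdot v-v^\top Mv$ over $K_i(\omega)$. It is the projection of $M^{-1}y_i$, in the inner product given by $M$, onto a finitely generated cone. Hence it is unique and measurable. The optimality conditions are

$$(Mv_i-y_i)\cdot b\ge0\quad\text{for all }b\in K_i(\omega),\qquad (Mv_i-y_i)\cdot v_i=0. \tag{7}$$

The maximum value is therefore $v_i^\top Mv_i$. It is at most $\psi_M(y_i)$ when locus $i$ conforms, and is always at most $y_i^\top M^{-1}y_i\le C|\beta_i|^2$. Consequently,

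$$|v_i|\le C|\beta_i|,\qquad\sum_iv_i^\top Mv_i\le H+Cu_0\quad\text{on }\mathcal N. \tag{8}$$

*Step 2: an artificial assignment of genotypes.* Fix $\alpha\in(0,1/2)$ and $\tau>0$. Draw independently $\omega\sim P(\cdot\mid\mathcal N)$, $t\sim N(0,M)$ and $s\sim N(0,I)$. Set

$$d=t-\alpha s,\qquad \theta_i=v_i(\omega)\cdot t+y_i\cdot s/\alpha,\qquad\theta_i^0=\beta_i\cdot t+y_i\cdot s/\alpha.$$

Then $\mathrm{Cov}(d,\theta_i\mid\omega)=Mv_i-y_i$. Let $\chi(z)=\alpha\tanh(z/\alpha)$, so that

$$|\chi|\le\alpha,\qquad0<\chi'\le1,\qquad|\chi(z)-z|\le|z|^3/(3\alpha^2).$$

Given $(\omega,t,s)$, draw independent signs $X_i^*$ with means $\chi(\tau\theta_i)$. Expectations in the rest of this proof refer to this construction.

Let $F_\omega(m)$ be the mean of $V_x(\omega)$ when $x$ has independent coordinates with means $m_i$. The derivative $\partial_iF_\omega(m)$ is a weighted average of the vectors $\Delta_i(x,\omega)$, so it belongs to $K_i(\omega)$. Gaussian integration by parts and (7) give

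$$E\{d\cdot V_{X^*}(\omega)\mid\omega\}=\tau\sum_i(Mv_i-y_i)\cdot E\{\chi'(\tau\theta_i)\,\partial_iF_\omega\mid\omega\}\ge0.$$

Put $R=V_{X^*}(\omega)-\sum_iX_i^*\beta_i$. It follows that

$$\begin{aligned}E(d\cdot R)&\ge-\sum_iE\{(d\cdot\beta_i)\chi(\tau\theta_i)\}\\&\ge\tau\Big\{H-\sum_iE(\beta_i^\top Mv_i)\Big\}-C\tau^3\varepsilon^2/\alpha^5.\end{aligned} \tag{9}$$

For the error term, note that $d\cdot\beta_i$ and $\theta_i$ are centered Gaussian given $\omega$, with standard deviations at most $C|\beta_i|$ and $C|\beta_i|/\alpha$. Also, $\sum_i|\beta_i|^4\le C\varepsilon^2$.

*Step 3: comparison with the observed distributions.* Fix $(t,s)$. Consider the reference law under which $\omega\sim P$ and, independently, the signs $X_i^*$ are independent with means $\chi(\tau\theta_i^0)$. Under this law, (4) gives $R\sim N(0,\Sigma_E)$.

By the chain rule, the divergence of the constructed law of $(\omega,X^*)$ from the reference law is at most

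$$\ell+\frac{\tau^2}{2(1-\alpha^2)}\sum_iE\big[\{(v_i-\beta_i)\cdot t\}^2\mid t\big].$$

Apply the entropy inequality to $\tau d\cdot R$ and average over $(t,s)$:

$$\tau E(d\cdot R)\le\ell+\frac{\tau^2}{2(1-\alpha^2)}\sum_iE\{(v_i-\beta_i)^\top M(v_i-\beta_i)\}+\frac{\tau^2}{2}\mathrm{tr}\{(M+\alpha^2I)\Sigma_E\}. \tag{10}$$

By (8), setting $\alpha=0$ on the right of (10) changes it by at most $C\alpha^2\tau^2$. Now combine (9) and (10). The terms $\beta_i^\top Mv_i$ cancel, and $\mathrm{tr}(MG)+\mathrm{tr}(M\Sigma_E)=1$. We obtain

$$H\le\frac{\ell}{\tau^2}+\frac12\sum_iE(v_i^\top Mv_i)+\frac12+C\alpha^2+\frac{C\tau^2\varepsilon^2}{\alpha^5}.$$

Using (8) once more,

$$\ell/\tau^2\ge\gamma/4-C(u_0+\alpha^2+\tau^2\varepsilon^2/\alpha^5).$$

Choose $u_0$ and $\alpha$ small. Then take $\tau=c_1/\varepsilon$, with $c_1$ small enough that the right side is at least $\gamma/8$. This gives $\ell\ge\gamma c_1^2/(8\varepsilon^2)$, as required. The count of nonconforming loci follows from $|\beta_i|\le\varepsilon$. ∎

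For part (a), a central limit theorem is not enough, because exact compatibility requires control of the tails at every genotype. The next lemma supplies one event on which all the necessary bounds hold.

**Lemma 8.** *Let $J_i$ be independent and uniform on $\{1,\dots,n\}$. Let $\xi_i=\xi_i(J_i)\in\mathbf R^p$ have mean zero. Put $\rho_i=\max_j|\xi_i(j)|$ and $Q=\sum_iE(\xi_i\xi_i^\top)$, and suppose $\sum_i\rho_i^2\le a$, where $a\ge1$.*

*For each $\delta\in(0,1)$ there are $C,\rho_0>0$, depending only on $p,n,a,\delta$, with the following property. If $\max_i\rho_i\le\rho_0$, then some event $\mathcal T$, determined by the $J_i$ and of probability at least $1-\delta$, satisfies*

$$E\Big\{1_{\mathcal T}\exp\Big(t\cdot\sum_ix_i\xi_i\Big)\Big\}\le C\exp\{t^\top(Q+\delta I)t/2\}$$

*for all $x\in\{-1,1\}^L$ and $t\in\mathbf R^p$.*

*Proof.* Put $\alpha=\delta/(32a)$, take $\rho_0\le1$, and discard indices with $\rho_i=0$. Say that $i$ has level $r\in\{0,1,\dots\}$ if $2^{-r-1}<\rho_i\le2^{-r}$. By covering a ball in $\mathbf R^{pn}$, split each level into at most $C$ groups, so that functions $\xi_i(\cdot)$ in the same group differ uniformly by at most $\alpha2^{-r-1}$.

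Choose a representative $i^*$ of each group $S$, and put $\zeta_i=\xi_{i^*}(J_i)$ for $i\in S$. These vectors are independent, centered, and identically distributed within groups. They satisfy $|\zeta_i|\le2^{-r}\le2\rho_i$ and $|\zeta_i-\xi_i|\le\alpha\rho_i$. Hence $\sum_iE(\zeta_i\zeta_i^\top)\preceq Q+3\alpha aI$.

Write $Z_S=\sum_{i\in S}\zeta_i$ and define

$$\mathcal T=\Big\{\sum_i\zeta_i\zeta_i^\top\preceq Q+4\alpha aI,\quad\sum_S|Z_S|^2\le8a/\delta\Big\}.$$

By Chebyshev's inequality in the Frobenius norm, the first condition fails with probability at most $16\rho_0^2/(\alpha^2a)$. By Markov's inequality, the second fails with probability at most $\delta/2$. Thus $P(\mathcal T)\ge1-\delta$ for small $\rho_0$.

Fix $x,t$ and put $z_i=t\cdot\zeta_i$. Let $m_S$ be the average of $x_i$ over $S$. By Hoeffding's lemma,

$$\kappa_S(z):=\log\Big(\frac1{|S|}\sum_{i\in S}e^{x_iz}\Big)\le m_Sz+z^2/2.$$

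The $z_i$ in $S$ have a common distribution, so the numbers $E\exp\{x_iz_i-\kappa_S(z_i)\}$, $i\in S$, have average one. Their product is therefore at most one. By independence,

$$E\exp\Big\{\sum_{i\in S}(x_iz_i-z_i^2/2)-m_S\,t\cdot Z_S\Big\}\le1. \tag{11}$$

Call a group of level $r$ *large* if $2^{-r}|t|>\alpha$. There are at most $C\log(2+|t|)$ large groups. On $\mathcal T$, the Cauchy–Schwarz inequality gives

$$\sum_{S\text{ large}}|t\cdot Z_S|\le C|t|\sqrt{\log(2+|t|)}\le\alpha a|t|^2+C.$$

In every other group, $|z_i|\le\alpha$. The inequality $e^{z-z^2/2}\le1+z+|z|^3$, valid for $|z|\le1$, gives $Ee^{x_iz_i-z_i^2/2}\le\exp(\alpha Ez_i^2)$. The product of these bounds is at most $\exp(4\alpha a|t|^2)$.

Multiply them with (11) for the large groups. On $\mathcal T$ we also have $\sum_iz_i^2/2\le t^\top Qt/2+2\alpha a|t|^2$. Therefore

$$E\Big\{1_{\mathcal T}\exp\Big(\sum_ix_iz_i\Big)\Big\}\le C\exp(t^\top Qt/2+7\alpha a|t|^2).$$

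Hoeffding's lemma also gives

$$E\exp\Big\{t\cdot\sum_ix_i(\xi_i-\zeta_i)\Big\}\le\exp(\alpha^2a|t|^2/2).$$

Both bounds hold for all $t$. Combine them by Hölder's inequality with exponents $1/(1-\alpha)$ and $1/\alpha$. Since $Q\preceq aI$, the result is at most $C\exp(t^\top Qt/2+16\alpha a|t|^2)$, which is the claim. ∎

**Proof of Theorem 3(a).** Fix $0<\delta\le\gamma^2/10$. Constants may now depend on $p,\gamma,\delta$.

*Step 1: bounded individual effects.* Choose admissible $B_i$ with

$$\sum_iE(B_iB_i^\top)\preceq(1-\gamma/2)\Sigma\preceq\Sigma-5\delta I.$$

Put $a_0=p^2/(\gamma\delta)$. Whenever $E|B_i|^2>a_0|\beta_i|^2$, replace $B_i$ by the axis choice, whose second moment matrix is at most $p|\beta_i|^2I$. Over these indices, $\sum|\beta_i|^2\le\mathrm{tr}(\Sigma)/a_0$. The replacement therefore adds at most $\delta I$ to the total. Now $E|B_i|^2\le a_0|\beta_i|^2$ for all $i$.

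The mean of the finite-dimensional vector $(B_i,B_iB_i^\top)$ lies in the convex hull of its range. By Carathéodory's theorem, we may preserve this mean while letting $B_i$ take at most $N=1+p+p(p+1)/2$ values in $\mathcal C$.

Take an integer $n>N$. Replace each value $b$ of probability $\pi>0$ by the value $b\pi/\pi'$ with probability $\pi'=\lceil(n-N)\pi\rceil/n$. These probabilities sum to at most one, and we put the remainder at zero. The mean is unchanged, and the second moment matrix grows by a factor at most $n/(n-N)$. Choose $n$ so that this adds at most $\delta I$ to the total.

Each $B_i$ is now a function of a uniform variable $J_i$ on $\{1,\dots,n\}$, and $|B_i|\le C|\beta_i|$. Take the $J_i$ independent and put $\xi_i=B_i-\beta_i$. Then

$$Q=\sum_iE(\xi_i\xi_i^\top)\preceq\Sigma_E-3\delta I,\qquad\Gamma:=\Sigma_E-2\delta I-Q\succeq\delta I.$$

For small $\varepsilon$, let $\mathcal T$ be the event supplied by Lemma 8.

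*Step 2: a subpopulation dominated by the observed distributions.* Draw $Z\sim N(0,\Gamma)$ independently, and define

$$V_x=\mu+Z+\sum_ix_iB_i.$$

These responses are additive. They conform because each $K_i$ is the ray generated by $B_i$. Their residual at genotype $x$ is $Z+W_x$, where $W_x=\sum_ix_i\xi_i$.

Write $\phi_\Gamma$ for the $N(0,\Gamma)$ density. On $\mathcal T$, the residual has subprobability density

$$q_x(v)=E\{1_{\mathcal T}\phi_\Gamma(v-W_x)\}.$$

For every $t$, we have $\phi_\Gamma(z)\le C\exp(-t\cdot z+t^\top\Gamma t/2)$. Apply Lemma 8 and optimize over $t$ to obtain

$$q_x(v)\le C\exp\{-v^\top(\Sigma_E-\delta I)^{-1}v/2\}.$$

Since $(\Sigma_E-\delta I)^{-1}-\Sigma_E^{-1}\succeq\delta\gamma^2I$, we have $q_x\le\phi_{\Sigma_E}$ outside a ball whose radius depends only on $p,\gamma,\delta$.

Inside the ball, drop the indicator and use Lindeberg's replacement argument: replace the vectors $x_i\xi_i$, one at a time, by Gaussian vectors with the same mean and covariance. The third derivatives of $\phi_\Gamma$ are bounded by $C$, so Taylor's theorem bounds the total error by $C\sum_i|\beta_i|^3\le C\varepsilon$. Thus

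$$q_x(v)\le\phi_{\Sigma_E-2\delta I}(v)+C\varepsilon\le(1-2\delta/\gamma)^{-p/2}\phi_{\Sigma_E}(v)+C\varepsilon.$$

The density $\phi_{\Sigma_E}$ is bounded below on the ball. For small $\varepsilon$, it follows that

$$q_x(v)\le\kappa\,\phi_{\Sigma_E}(v)\quad\text{for all }x,v,\qquad\kappa=(1+\delta)(1-2\delta/\gamma)^{-p/2}.$$

*Step 3: exact compatibility.* Put $w=P(\mathcal T)/\kappa$. Let a proportion $w$ of the population consist of the individuals above, conditioned on $\mathcal T$. For everyone else, draw the residual at each genotype $x$ independently from the probability density

$$\frac{\phi_{\Sigma_E}-q_x/\kappa}{1-w}.$$

The combined population satisfies (4) exactly. Finally, $w\ge(1-\delta)/\kappa\ge1-\eta$ when $\delta$ is small enough. ∎

**Proof of Corollary 4.** Apply Theorem 3 to $\mathcal C_k$, decreasing $\gamma$ if necessary. ∎

**Proof of Theorem 5.** By compactness, the traits $AV$ satisfy (4) and (5) uniformly over $A\in\mathcal A$, with a smaller $\gamma$ and with $C\varepsilon$ in place of $\varepsilon$. For (a), choose $A$ whose index is at most $1-\gamma/2$, apply Theorem 3(a) to $AV$, and transform back.

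For (b), consider the closed cone

$$\mathcal C^\delta=\{b:\mathrm{dist}(b,\mathcal C_1)\le2\delta|b|\}.$$

We claim that for a small fixed $\delta<1/2$, its index for $AV$ is at least $1+\gamma/2$ for every $A\in\mathcal A$. Otherwise, take vectors $B_i$ that are admissible for this cone and satisfy (3) with $\lambda=1+\gamma/2$. Let $B_i'$ retain only a coordinate of $B_i$ of largest absolute value, and put $r_i=E(B_i-B_i')$. Then

$$B_i'B_i'^\top\preceq B_iB_i^\top+4\delta|B_i|^2I,\qquad\sum_i|r_i|^2\le C\delta^2.$$

Use $B_i'/(1-\delta)$ with probability $1-\delta$, and the axis choice with mean $r_i/\delta$ otherwise. The resulting vectors are admissible for $\mathcal C_1$. They show that the index $\Lambda_1$ of $AV$ is at most $1+\gamma/2+C\delta$. For small $\delta$, this contradicts the hypothesis and proves the claim.

Choose a finite set $\mathcal A_0\subseteq\mathcal A$ such that every $A\in\mathcal A$ has some $A_0\in\mathcal A_0$ with $\|A_0A^{-1}-I\|\le\delta$. Suppose that $A$ explains an individual by mediation. The effects of any one locus on $A_0V_x(\omega)$ then lie on a single line, spanned by some $A_0A^{-1}e_j$. This line is contained in $\mathcal C^\delta$, so the individual conforms to $\mathcal C^\delta$ for the traits $A_0V$. Apply Theorem 3(b) and sum over $\mathcal A_0$. ∎

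**Proof for the Example.** Rescaling traits does not change $\Lambda_1$, so we may normalize the rows of $A$ to unit length. By the law of large numbers, $\Sigma\to I$. Uniformly in $A$, the entries of $\bar G$ for $AV$ converge to $h^2E|Z_jZ_l|$, where $Z\sim N(0,AA^\top)$. For standard normal variables with correlation $\rho$,

$$E|Z_jZ_l|=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big)\ge\frac2\pi.$$

Proposition 2 gives $\mathbf 1^\top\bar G\mathbf 1\le\Lambda_1\,\mathrm{tr}(A\Sigma A^\top)$, which proves the required lower limit. Taking $A=I$ and $D=\lambda_{\max}(\bar G)I$ proves the matching upper limit. ∎

**Proof of Theorem 6.** For (a), dichotomize the population supplied by Theorem 3(a).

For (b), it suffices to consider small $\varepsilon$. Let $\mathcal N$ be the individuals who are not pleiotropic, and assume $w=P(\mathcal N)>0$. For $\omega\in\mathcal N$, partition the loci into sets $S_j(\omega)$ so that trait $j$ depends only on the loci in $S_j(\omega)$. Assign inactive loci to $S_1(\omega)$.

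Fix a small $\alpha>0$, and put

$$\pi_{ij}=(1-\alpha)P(i\in S_j\mid\mathcal N)+\alpha/p,\qquad D=\mathrm{diag}\Big(\sum_i\beta_{ij}^2/\pi_{ij}\Big)_{j\le p}.$$

Then $\gamma I\preceq D\preceq(C/\alpha)I$. The vectors equal to $\beta_{ij}e_j/\pi_{ij}$ with probability $\pi_{ij}$ are admissible for $\mathcal C_1$. Hence some $t$ satisfies $t^\top\Sigma t=1$ and $q:=t^\top Dt\ge1+\gamma$.

Let $\sigma_j$ be the sign of $t_j$, taken as $1$ if $t_j=0$, and put $t'=t+\alpha\sigma$. The triangle inequality in the norm given by $D$ yields $t'^\top Dt'\le q(1+C\sqrt\alpha)$.

Let $P_m$ denote probability when the loci are independent with means $m_i$, independently of $\omega$. Define

$$m_i=-\beta_i^\top G^{-1}(\mu+\tau Dt),\qquad m_i^{(j)}=m_i+\tau t_j'\beta_{ij}/\pi_{ij},\qquad\tau=c\alpha^2/\varepsilon.$$

For small $c$ and $\varepsilon$, all these means lie in $[-\alpha,\alpha]$. Let $\mathcal E_j$ be the event $2Y_j-1=\sigma_j$.

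Unconditional probabilities of these events can be computed from the liability model. Under any product law for the loci, Hoeffding's lemma shows that the liability vector is sub-Gaussian with matrix $\Sigma$. Under $P_m$ its mean is $-\tau Dt$, while $\bigcap_j\mathcal E_j$ requires $t\cdot V\ge0$. Therefore

$$P_m\Big(\bigcap_j\mathcal E_j\Big)\le\exp(-\tau^2q^2/2). \tag{12}$$

Under $P_{m^{(j)}}$, liability $j$ has mean $\tau\alpha\sigma_jD_{jj}$. Thus $P_{m^{(j)}}(\mathcal E_j^c)\le e^{-2\kappa\tau^2}$, where $\kappa=\alpha^2\gamma^3/4$.

If $w\le e^{-\kappa\tau^2}$, the result holds. Otherwise, for small $\varepsilon$,

$$P_{m^{(j)}}(\mathcal E_j^c\mid\mathcal N)\le e^{-\kappa\tau^2}\le\alpha^2/p.$$

By Markov's inequality, there is $\mathcal N'\subseteq\mathcal N$ with $P(\mathcal N'\mid\mathcal N)\ge1-\alpha$ on which $P_{m^{(j)}}(\mathcal E_j\mid\omega)\ge1-\alpha$ for every $j$. For $\omega\in\mathcal N'$, apply the entropy inequality to the loci in $S_j(\omega)$:

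$$(1-\alpha)\log\frac1{P_m(\mathcal E_j\mid\omega)}\le\log2+\frac{\tau^2t_j'^2}{2(1-\alpha^2)}\sum_{i\in S_j(\omega)}\frac{\beta_{ij}^2}{\pi_{ij}^2}.$$

Given $\omega\in\mathcal N'$, the events $\mathcal E_j$ are independent under $P_m$, since they depend on disjoint sets of loci. Also, $P(i\in S_j\mid\mathcal N')\le\pi_{ij}/(1-\alpha)^2$. Sum over $j$, average over $\mathcal N'$, and use Jensen's inequality to obtain

$$P_m\Big(\bigcap_j\mathcal E_j\Big)\ge w(1-\alpha)\exp\{-C-\tau^2q(1+C\sqrt\alpha)/2\}. \tag{13}$$

The constant $C$ here does not depend on $\alpha$. Choose $\alpha$ so that $C\sqrt\alpha\le\gamma/2$. Since $q\ge1+\gamma$, comparing (12) and (13) gives $w\le C\exp(-\gamma\tau^2/4)$. This is the required bound, because $\tau$ is a constant multiple of $1/\varepsilon$. ∎
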